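# The Order-Optimal Error-Induced Gap of Linear Transceivers for Multi-Cell Over-the-Air Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In multi-cell over-the-air federated learning (FL), inter-cell interference adds a mean squared error term, the error-induced gap, to the convergence bound. Power control leaves this gap bounded away from zero. In this paper, we determine how far arbitrary linear coding across $n$ fading blocks can reduce it. We consider a fixed single-antenna network with $M\ge2$ cells, $K$ devices in total, and uncorrelated symbols. The fading is i.i.d. across blocks, is known in advance, and has a density dominated by a Gaussian. At full load, where each cell sends one entry per signal dimension, the minimum expected gap at signal-to-noise ratio (SNR) $P$ is

$$\Theta\!\left(n^{-\frac{1}{(M-1)(K-1)}}+\frac{\ln\ln P}{\ln P}\right)$$

in both the downlink and the uplink, uniformly in the block length. The gap can therefore vanish at twice the load of conventional interference alignment, but only slowly. For any integer $j\ge1$, a load strictly between $(j-1)/j$ and $j/(j+1)$, and sufficiently many blocks, the minimum gap is almost surely $\Theta(P^{-1/j})$. The full-load converse uses a Plünnecke inequality for log-determinants, which applies even when no interference is exactly aligned.

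## I. Introduction

Over-the-air computation (AirComp) lets a base station (BS) obtain the sum of many local gradients from one simultaneous analog transmission. When neighboring cells train different models in the same band, their models and gradients leak into one another. Cao *et al.* [2] characterized the resulting trade-off among uplink errors under power control. Wang *et al.* [1] included the downlink and bounded the stationarity error of each FL task by a vanishing term plus an error-induced gap. They then used cooperative power control to balance the gaps of the cells.

A second line of work removes interference by precoding. Cadambe and Jafar [3] showed that long symbol extensions give every user of an interference channel half of the signal dimensions. For AirComp, Lan *et al.* [4] obtained this fraction in two multi-antenna cells, and Sempéré *et al.* [5] obtained it for any number of single-antenna clusters. Dong *et al.* [6] determined how many sums can be delivered with error $O(1/P)$ to two receivers that request the same sum.

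The number of fading states that alignment needs has also been studied. Bresler and Tse [7] solved the three-user case. For four or more users, Li and Özgür [8] showed that $n$ states leave a loss of order at least $n^{-1/2}$ from one half, an exponent that does not match the construction of [3]. Both converses concern exact alignment of subspaces.

### A. Motivations

The design in [1] sends one entry per real signal dimension in every cell, which is twice the load supported by [3]–[5]. Its objective is also weaker than zero-forcing, since any vanishing error closes the gap. The above results therefore do not decide whether its interference floor is inherent in linear analog transmission. They also do not say how many blocks and how much power are needed to reach a given gap.

### B. Challenges and Contributions

At full load, no dimensions are reserved for interference. Moreover, every precoder may have the whole signal space as its range, so a converse cannot compare signal subspaces. It must handle approximate cancellation and arbitrarily ill-conditioned matrices. For linear transceivers in the model of Section II, our contributions are as follows.

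- At full load, we prove matching upper and lower bounds on the expected gap, jointly in $n$ and $P$. The exponent of $n$ is exact for every $M\ge2$ and $K\ge M$.
- Below full load, and with sufficiently many blocks, we show that the optimal SNR exponent is a staircase with breakpoints $1/2,2/3,3/4,\dots$. For $M\ge3$, we also settle the first breakpoint.
- We give a transceiver in which a stream interferes only with streams of much higher power. It attains all of these orders.

The transceiver combines the monomial precoders of [3], inversion of the monomial matrix at the receiver as in [9], and power levels in the spirit of [10]. The converse adapts Petridis's proof of Plünnecke's inequality [11] to positive definite matrices, with the parallel sum [14] in place of set intersection. Related inequalities are known for dimensions [12] and for entropies and determinants [13]. Our rescaling step is analogous to Forster's normalization [15].

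### C. Organization and Notations

Section II gives the model, Section III states the results, and Section IV proves the upper bounds. Section V concludes. The lower bounds are proved in the appendices.

*Notations:* $A^*$ is the conjugate transpose, $\|A\|$ the operator norm, $\|A\|_F$ the Frobenius norm, and $\sigma_i(A)$ the $i$-th largest singular value. We write $\preceq$ for the semidefinite order and $\operatorname{ld}A=\ln\det A$. Unless stated otherwise, constants depend only on $M$, $K$, and the fading law.

## II. System Model

### A. Learning Model

There are $M\ge2$ cells and $K$ devices, and each cell trains its own model. Device $k$ belongs to cell $m(k)$. Cell $m$ has $K_m\ge1$ devices, and we number the devices so that $m(l)=l$ for $l\le M$.

For $L$-smooth losses and learning rate $\eta_m$, the error-induced gap of [1] is

$$\mathtt{Gap}_m=\frac{L^2}{K_m}E_m^{\rm dl}+\frac{L\eta_m}{K_m^2}E_m^{\rm ul}.\tag{1}$$

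Here $E_m^{\rm dl}$ is the mean squared error per model entry, summed over the devices of the cell, and $E_m^{\rm ul}$ is the mean squared error per entry of the gradient sum. As in [1], the normalized symbols are modeled as zero-mean, unit-variance, and uncorrelated across transmitters. We also take them to be uncorrelated across entries.

### B. Communication Model

A frame has $n$ fading blocks of $\tau$ channel uses each, and thus $\nu=n\tau$ dimensions over $\mathbb F\in\{\mathbb R,\mathbb C\}$. Each cell conveys $D\le\nu$ entries per frame. The *load* is $D/\nu$. The noise is white, has unit variance, and is independent of the symbols. Each transmitter has energy budget $\nu P$.

Let $g_{k,l}(p)\in\mathbb F$ be the gain between device $k$ and BS $l$ in block $p$. Put $G(p)=[g_{k,l}(p)]$ and

$$G_{k,l}=\operatorname{diag}\big(g_{k,l}(1),\dots,g_{k,l}(n)\big)\otimes I_\tau .$$

We call a matrix of the latter form *block-scalar*. It commutes with every *block-diagonal* matrix, by which we mean one with $n$ diagonal blocks of size $\tau\times\tau$.

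**Assumption 1.** The matrices $G(1),\dots,G(n)$ are i.i.d., with density at most $C_0\exp(-c_0\|G\|_F^2)$ for some $c_0,C_0>0$. All nodes know them at the start of the frame.

*1) Downlink Model Dissemination:* BS $l$ precodes its symbols by $V_l\in\mathbb F^{\nu\times D}$, where $\|V_l\|_F^2\le\nu P$. Device $k$ applies $U_k\in\mathbb F^{D\times\nu}$. Its total mean squared error is

$$e_k=\|U_kG_{k,m(k)}V_{m(k)}-I\|_F^2+\sum_{l\ne m(k)}\|U_kG_{k,l}V_l\|_F^2+\|U_k\|_F^2.\tag{2}$$

*2) Uplink Gradient Aggregation:* Device $k$ precodes by $U_k^{\sf T}$, where $\|U_k\|_F^2\le\nu P$. BS $l$ applies $V_l^{\sf T}$ to estimate the sum of the symbol vectors in its cell. By transposition, the total error of all BSs equals $\sum_ke_k$ with the noise term $\sum_k\|U_k\|_F^2$ replaced by $\sum_l\|V_l\|_F^2$.

**Remark 1.** In [1], each device compensates the phase of its direct channel, and each receiver keeps the real part. For complex channels $h_{k,l}$, this gives our model with $\mathbb F=\mathbb R$, full load, and

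$$g_{k,l}=\Re\{h_{k,m(k)}^*h_{k,l}\}/|h_{k,m(k)}|.$$

Under independent Rician or Rayleigh fading, the direct gains have Rice densities. Given the direct channels, the cross gains are independent Gaussians with fixed variances and bounded means. Hence the density bound holds. The transceivers of [1] have $n=1$, with all $U_k$ and $V_l$ multiples of the identity.

## III. Problem Formulation and Gap Analysis

### A. Problem Formulation

For a channel realization, define

$$\Delta=\inf_{\{U_k\},\{V_l\}}\ \frac1D\sum_{k=1}^Ke_k\qquad\text{subject to}\quad\|V_l\|_F^2\le\nu P\ \text{ for all }l.\tag{3}$$

Silence gives $\Delta\le K$. Let $\Delta^{\rm ul}$ be the corresponding uplink optimum.

The substitution $(U_k,V_l)\mapsto(aU_k,V_l/a)$ changes only the noise terms and the powers. With $a^2=\nu P/\sum_k\|U_k\|_F^2$, it turns a downlink design with nonzero receivers into a feasible uplink design whose noise term is at most $M$ times larger. The reverse conversion is the same. Thus, for equal gains,

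$$\Delta/K\le\Delta^{\rm ul}\le M\Delta .$$

The same substitution shows that changing the power budgets by fixed factors changes the optimum by at most a fixed factor.

Now fix positive learning parameters, standard deviations, ratios of power budgets, and profile weights $\kappa_m$. The profiling objective of [1] is $\max_m\mathtt{Gap}_m/\kappa_m$. Its minimum over all linear transceivers is within constant factors of the sum of the values of (3) for the downlink and uplink channels. It therefore suffices to study $\Delta$.

### B. Gap Analysis

Throughout, let

$$N=(M-1)(K-1).$$

**Theorem 1 (Full load).** Under Assumption 1, there are constants $c,C>0$ such that, for all $n,\tau\ge1$, $P\ge16$, and $D=\nu$,

$$c\left(n^{-1/N}+\frac{\ln\ln P}{\ln P}\right)\le\mathbb E[\Delta]\le C\left(n^{-1/N}+\frac{\ln\ln P}{\ln P}\right).$$

*Proof:* See Section IV-C and Appendix C. ∎

An expected gap of $\varepsilon\to0$ thus requires $n=\Omega(\varepsilon^{-N})$ and $\ln P=\Omega(\varepsilon^{-1}\ln(1/\varepsilon))$, and these orders together suffice. Longer blocks cannot replace either resource. The two-cell and four-cell networks simulated in [1] have $N=19$ and $N=117$, respectively.

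**Theorem 2 (Partial load).** Under Assumption 1, fix an integer $j\ge1$ and $r\in\big(\frac{j-1}{j},\frac{j}{j+1}\big)$, and let $D=\lceil r\nu\rceil$. There is $n_0(r,N)$ such that, for every $n\ge n_0(r,N)$ and almost every channel realization,

$$c_GP^{-1/j}\le\Delta\le C_GP^{-1/j}\qquad\text{for all }\tau\ge1,\ P\ge1.$$

The positive constants $c_G,C_G$ may depend on $r$ and the realization. The lower bound holds for every $n$.

*Proof:* See Section IV-C and Appendix B. ∎

One may also change the front end of [1] and use both quadratures. Packing two real entries into one complex entry then turns the bandwidth of [1] into load $1/2$ over $\mathbb C$. For two cells, time division gives error $O(1/P)$ at this load. For more cells, the next result applies.

**Theorem 3 (Half load).** Under Assumption 1, let $M\ge3$ and $n\ge n_0(3/5,N)$. Fix $\tau$ with $\nu$ even, and let $D=\nu/2$. For almost every channel realization, $\Delta=\Theta(P^{-1/2})$ as $P\to\infty$, with constants that may depend on $\tau$ and the realization.

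*Proof:* See Section IV-C and Appendix D. ∎

**Remark 2.** These results are consistent with the limit of one half degree of freedom per cell. Error $P^{-1/j}$ at load $r<j/(j+1)$ corresponds to only $r/j<1/(j+1)$ degrees of freedom.

**Remark 3.** The theorems concern the metric (1) and $\mathbb F$-linear transceivers. They do not lower bound the gradient norm of a particular learning task. They also do not cover nonlinear codes or, when $\mathbb F=\mathbb C$, processing that is only $\mathbb R$-linear.

## IV. Cooperative Multi-Block Transceiver Design

### A. Channel Ratios and Interpolation

Put $t_{k,l}=g_{k,l}/g_{k,m(k)}$. For the $N$ pairs $(k,l)$ with $k\ne1$ and $l\ne m(k)$, define

$$x_{k,l}=\frac{t_{1,m(k)}\,t_{k,l}}{t_{1,l}},\qquad z_{k,l}=t_{1,m(k)}\,t_{k,l}\,t_{l,1}.\tag{4}$$

The construction uses the vector $x\in\mathbb F^N$, and the converse uses $z\in\mathbb F^N$. The number of monomials of degree at most $q$ in $N$ variables is $n_q=\binom{q+N}{N}$, and

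$$(q/N)^N\le n_q\le(q+1)^N,\qquad n_{q-1}/n_q=q/(q+N).$$

**Lemma 1.** Let $w$ be $x$ or $z$, let $q\ge2$, and consider at most $n_q$ blocks. Almost surely, there are polynomials $f_p$ over $\mathbb F$ of degree at most $q$ with $f_p(w(p'))=\mathbb I\{p=p'\}$ on these blocks. With probability at least $1-C/q$, they can be chosen with all coefficients of modulus at most $q^{12(N+1)q}$.

*Proof:* See Appendix A. ∎

### B. Layered Transmission

Take a group of $n_q$ blocks and one channel use from each. Let $\Psi$ be the square matrix with entries $x(p)^\alpha$, where $|\alpha|\le q$. By Lemma 1, it is almost surely invertible, and the columns of $\Psi^{-1}$ are the coefficient vectors of the $f_p$.

BS $l$ sends stream $(l,\alpha)$ along the vector $\big(x(p)^\alpha/t_{1,l}(p)\big)_p$. Device $k$ of cell $m$ multiplies its observation in block $p$ by $t_{1,m}(p)/g_{k,m}(p)$ and then applies $\Psi^{-1}$. By (4), each stream with $|\alpha|<q$ appears in exactly one output coordinate, with unit gain:

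- A desired stream $(m,\alpha)$ appears in coordinate $\alpha$.
- An interfering stream $(l,\alpha)$ appears in coordinate $\alpha'$. Here $\alpha'=\alpha$ if $k=1$. Otherwise $\alpha'$ is $\alpha$ with its $(k,l)$ entry increased by one.

Let $o_l=\mathbb I\{l=1\}$, and define the level of a stream by

$$\operatorname{lev}(l,\alpha)=o_l+\sum_{(k,l')}\big(1+o_{l'}-o_{m(k)}\big)\alpha_{k,l'}.$$

In both cases of interference,

$$\operatorname{lev}(m,\alpha')=\operatorname{lev}(l,\alpha)+1.\tag{5}$$

Fix integers $j\ge1$ and $u$, and let $0<\delta\le1$. Let $\pi(l,\alpha)\in\{0,\dots,j\}$ be the residue of $\operatorname{lev}(l,\alpha)+u$ modulo $j+1$. A stream is *active* if $|\alpha|<q$ and $\pi(l,\alpha)\ne0$. Put

$$\Gamma_1=\max_l\|\operatorname{diag}(1/t_{1,l})\Psi\|_F^2,\qquad\Gamma_2=\max_k\|\Psi^{-1}\operatorname{diag}(t_{1,m(k)}/g_{k,m(k)})\|_F^2.$$

Each active stream is sent with squared amplitude $(P/\Gamma_1)\delta^{\,j-\pi(l,\alpha)}$, and the other streams are not sent. Each BS then spends energy at most $P$. A device keeps the active coordinates of its own cell and divides them by their amplitudes.

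By (5), an interfering stream either falls in a discarded coordinate or meets a desired stream whose power is $1/\delta$ times its own. The total error of a device on its active streams is therefore at most

$$(M-1)n_q\delta+\frac{\Gamma_1\Gamma_2}{P\delta^{\,j-1}}.\tag{6}$$

We apply this construction to disjoint groups of blocks and repeat it for each of the $\tau$ channel uses.

### C. Error Analysis

*1) Upper Bounds in Theorems 2 and 3:* Use $j+1$ groups with offsets $u=0,\dots,j$. Each cell has $jn_{q-1}$ active streams in $(j+1)n_q$ blocks, which is a load of

$$\frac{j}{j+1}\cdot\frac{q}{q+N}.$$

Fix $q\ge2$ so that this exceeds $r$. For all large $n$, filling the frame with such sets of groups gives at least $\lceil r\nu\rceil$ streams per cell. Deleting surplus streams does not increase (2). With $\delta=P^{-1/j}$, both terms of (6) are $O(P^{-1/j})$. For Theorem 3, take $j=2$ and $r=3/5$, and again delete surplus streams.

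*2) Upper Bound in Theorem 1:* Take $j=2q$, $u=1$, and $\delta=1/q$. Streams with $|\alpha|<q$ have levels in $[0,2q-1]$, so all $n_{q-1}$ of them are active in each cell.

By Assumption 1 and a union bound, all gains in a group have modulus in $[q^{-N-1},q^{N+1}]$ with probability $1-O(1/q)$. Together with Lemma 1, this gives $\Gamma_1\Gamma_2\le q^{C_1q}$ with probability $1-O(1/q)$, for a constant $C_1$. A group that violates this bound remains silent.

Let $q_0$ be the largest integer with $q_0^{(C_1+2)q_0}\le P$, so that $q_0\ge c\ln P/\ln\ln P$. For $2\le q\le q_0$, the bound (6) is at most $Mn_q/q$ in every group that transmits.

Use $s=\lceil n/n_{q_0}\rceil$ groups, and let $q$ be the largest integer with $sn_q\le n$. Then $q\le q_0$ and $n_{q+1}>n/s\ge\min\{n,n_{q_0}/2\}$. Hence

$$q+2\ge c\min\{n^{1/N},q_0\}.\tag{7}$$

If $q<2$, the claim follows from (7) and $\Delta\le K$. Otherwise, the fraction of entries assigned to no stream is at most $1-n_{q-1}/n_{q+1}\le2N/q$. These entries, and those of silent groups, are estimated by zero and cost one unit each. Thus $\mathbb E[\Delta]=O(1/q)$, and (7) completes the proof. ∎

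### D. Discussion on Implementation Issues

The design needs all gains of a frame in advance, which is most natural when the blocks are frequency subbands. Its constants are large, and we do not claim that it improves on power control at moderate $n$ and $P$. The lower bounds also apply to linear designs with causal or partial channel knowledge under the same per-frame power budget.

## V. Conclusions

We determined the order of the smallest error-induced gap that linear transceivers attain in a fixed multi-cell network with known block fading. At full load, coding across blocks removes the floor of power control, and the optimal expected gap has order $n^{-1/((M-1)(K-1))}+\ln\ln P/\ln P$. Any fixed reduction of the load permits polynomial decay in $P$ once there are enough blocks. The leading constants and the exponents at the loads $2/3,3/4,\dots$ remain open.

## Appendix A: Proof of Lemma 1

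The $K(M-1)$ ratios $t_{k,l}$ with $l\ne m(k)$ are multiplicatively independent monomials in the gains. Each is a Laurent monomial in the entries of $w$ and the $M-1$ ratios $t_{1,l}$, $l\ne1$. For $w=x$ this is immediate. For $w=z$, first recover $t_{l,1}=z_{l,1}/t_{1,l}$. Since $N+M-1=K(M-1)$, the entries of $w$ are also multiplicatively independent. Thus distinct $w^\alpha$ are distinct Laurent monomials in the gains.

Write $\|f\|_\infty$ for the largest modulus of a coefficient. Let $\deg f\le q$ and $\|f\|_\infty=1$. Then

$$F=f(w)\prod_{k,l}g_{k,l}^{3q}$$

is a polynomial of degree at most $6q$ in each gain, and $\|F\|_\infty=1$.

On $\mathbb F$, let $d\mu=|g|^{1/4}e^{-c_0|g|^2}dg$. There is a finite $C_\mu\ge\mu(\mathbb F)$ such that

$$\int\left(\frac{1+|\zeta|}{|g-\zeta|}\right)^{1/2}d\mu\le C_\mu\qquad\text{for all }\zeta\in\mathbb C,$$

because the ratio is at most $1+(1+|g|)/|g-\zeta|$.

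A univariate polynomial $v=a\prod_i(g-\zeta_i)$ satisfies $\|v\|_\infty\le|a|\prod_i(1+|\zeta_i|)$. If its degree is at most $6q$, Hölder's inequality with $6q$ factors, padded by ones, gives

$$\int|v|^{-1/(12q)}d\mu\le C_\mu\|v\|_\infty^{-1/(12q)}.$$

Apply this to $F$ one variable at a time, each time retaining the coefficient polynomial that contains a coefficient of modulus one. Assumption 1 then yields

$$\mathbb E\,|f(w)|^{-1/(12q)}\le C_0\int|F|^{-1/(12q)}d\mu^{\otimes KM}\le C_0C_\mu^{KM}.\tag{8}$$

Condition on all blocks except $p$. There are fewer than $n_q$ of them, so some $f$ as above vanishes at all their points. By (8), $f(w(p))\ne0$ almost surely. By Markov's inequality, $|f(w(p))|<q^{-12(N+1)q}$ has probability at most $Cq^{-N-1}$. Set $f_p=f/f(w(p))$, and take a union bound over at most $(2q)^N$ blocks. ∎

## Appendix B: Proof of the Lower Bound in Theorem 2

We first eliminate the receivers. Let $Z_0$ be block-scalar with values $1/(1+\|G(p)\|_F^2)$. For a feasible design and $l\ne m(k)$, put

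$$S_l=V_lV_l^*+Z_0,\qquad T_{k,l}=G_{k,m(k)}^{-1}G_{k,l},\qquad A_{k,l}=S_{m(k)}^{-1/2}T_{k,l}S_l^{1/2}.$$

For $P\ge1$,

$$S_l\succeq Z_0,\qquad\operatorname{tr}S_l\le2\nu P.\tag{9}$$

**Lemma 2.** If $\xi_1\le\dots\le\xi_\nu$ are the squared singular values of $A_{k,l}$, then $e_k\ge\sum_{i\le D}\xi_i/(1+\xi_i)$.

*Proof:* Write $m=m(k)$, $A=A_{k,l}$, $W=U_kG_{k,m}S_m^{1/2}$, and $Q=S_m^{-1/2}V_m$. Since $G_{k,l}Z_0G_{k,l}^*\preceq I$,

$$e_k\ge\|WQ-I\|_F^2+\|WA\|_F^2\ge\operatorname{tr}\big(I+Q^*(AA^*)^{-1}Q\big)^{-1}.$$

The last expression is the minimum over $W$. Since $\|Q\|\le1$, the $i$-th largest eigenvalue of $Q^*(AA^*)^{-1}Q$ is at most $1/\xi_i$. ∎

Put $\theta=(1-j(1-r))/(j+1)>0$ and $\delta=2\sum_ke_k/(\theta\nu)$. It suffices to show $\delta\ge c_GP^{-1/j}$, so assume $\delta\le1$.

Take $(k,l)=(1,2)$ or $(2,1)$. By Lemma 2, at most $\theta\nu$ of $\xi_1,\dots,\xi_D$ exceed $\delta$. Hence, for some $L'\succeq0$,

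$$T_{k,l}S_lT_{k,l}^*\preceq\delta S_k+L',\qquad\operatorname{rank}L'\le(1-r+\theta)\nu .$$

Let $t_0>0$ be the smallest singular value of $T_{1,2}$ and $T_{2,1}$. Suppose that $S_l$ has $i$ eigenvalues of size at least $s$. By Weyl's inequalities, $S_k$ then has at least $i-(1-r+\theta)\nu$ eigenvalues of size at least $t_0^2s/\delta$.

Start with $i=\nu$ and $s=\sigma_\nu(Z_0)$, and alternate between the two cells for $j$ steps. One of $S_1,S_2$ then has at least $\theta\nu$ eigenvalues of size at least $\sigma_\nu(Z_0)(t_0^2/\delta)^j$. By (9),

$$\theta\,\sigma_\nu(Z_0)(t_0^2/\delta)^j\le2P,$$

which proves the claim. ∎

## Appendix C: Proof of the Lower Bound in Theorem 1

We show that a small error forces the spectrum of $S_1$ to be widely spread, even after any block-diagonal rescaling. The power budget and the number of blocks each limit this spread.

### A. Reduction to One Matrix

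Let $\chi(A)=\sum_i\min\{1,\sigma_i(A)^2\}$. By the Eckart–Young theorem, $\chi(A)$ is the minimum of $\|A'\|_F^2+\operatorname{rank}A''$ over splittings $A=A'+A''$, and the minimum is attained with $\|A'\|\le1$. The splitting $AB=A'B'+(A''B+A'B'')$ therefore gives $\chi(AB)\le\chi(A)+\chi(B)$. Since $D=\nu$, Lemma 2 gives $\chi(A_{k,l})\le2e_k$.

Let $T_1,\dots,T_N$ be the block-scalar matrices whose values are the entries $z_1,\dots,z_N$ of $z$. Put $S=S_1$ and $\varepsilon=6\sum_ke_k/\nu$. If $i$ indexes the pair $(k,l)$, then

$$S^{-1/2}T_iS^{1/2}=A_{1,m(k)}A_{k,l}A_{l,1},$$

where the first factor is omitted if $m(k)=1$ and the last if $l=1$. This matrix has $\chi\le\varepsilon\nu$. Splitting its singular values at one gives $B_i,L_i\succeq0$ with

$$T_iST_i^*=B_i+L_i,\qquad\operatorname{tr}(S^{-1}B_i)+\operatorname{rank}L_i\le\varepsilon\nu.\tag{10}$$

Property (10) is preserved by invertible block-diagonal congruences of $S$.

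By Assumption 1 and Markov's inequality, there is a constant $\beta$ such that, with probability at least $3/4$,

$$\frac1n\sum_p\Big[\ln\big(1+\|G(p)\|_F^2\big)+\sum_{i=1}^N\Big(1+\ln\big(1+|z_i(p)|^2\big)+\big|\ln|z_i(p)|^2\big|\Big)\Big]\le\beta.\tag{11}$$

We assume (11) from now on.

### B. Determinant Inequalities

For $A\succeq0$ and $B\succ0$, let $J(A|B)=\operatorname{ld}(A+B)-\operatorname{ld}B$. This is increasing in $A$ and decreasing in $B$. Consequently,

$$J(A+A'|B)\le J(A|B)+J(A'|B),\qquad J(A|C)\le J(A+B|C)\le J(A|B)+J(B|C).$$

On positive definite matrices, $d(A,B)=J(A|B)+J(B|A)$ therefore satisfies the triangle inequality. It is invariant under congruence. If $s_i$ are the eigenvalues of $B^{-1}A$, then $d(A,B)=\sum_i\ln\big((1+s_i)^2/s_i\big)$, and so

$$\sum_i|\ln s_i|\le d(A,B)\le\sum_i|\ln s_i|+2\nu.\tag{12}$$

The parallel sum $A:B=(A^{-1}+B^{-1})^{-1}$ satisfies [14]

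$$v^*(A:B)v=\min_{a+b=v}\,(a^*Aa+b^*Bb).$$

Hence it is increasing in both arguments, lies below both, and commutes with invertible congruences. It also satisfies $(A:B)+(A':B')\preceq(A+A'):(B+B')$.

Define $\Phi(Y)=Y+\sum_iT_iYT_i^*$. These facts and the identity $A^{-1}+B^{-1}=A^{-1}(A+B)B^{-1}$ give

$$\Phi(A:B)\preceq\Phi(A):\Phi(B),\qquad\operatorname{ld}(A+B)+\operatorname{ld}(A:B)=\operatorname{ld}A+\operatorname{ld}B.\tag{13}$$

**Lemma 3 (Plünnecke inequality for log-determinants).** Let the $T_i$ be commuting invertible matrices, $R\succ0$, $q\ge1$ an integer, and $b=\operatorname{ld}\Phi(R)-\operatorname{ld}R$. There is $0\prec X\preceq R$ with

$$\operatorname{ld}R-\operatorname{ld}X\le qb,\qquad\operatorname{ld}\Phi^q(X)-\operatorname{ld}X\le2qb.$$

*Proof:* Let $\psi(Y)=\operatorname{ld}\Phi(Y)-(1+1/q)\operatorname{ld}Y$. Since $\psi(Y)\ge-(\operatorname{ld}Y)/q$, it attains its minimum over $0\prec Y\preceq R$ at some $X$. Put $u_i=\operatorname{ld}\Phi^i(X)-\operatorname{ld}X$. The inequality $\psi(X)\le\psi(R)$ reads

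$$u_1+(\operatorname{ld}R-\operatorname{ld}X)/q\le b.$$

Both terms are nonnegative. This proves the first claim and shows that $u_1\le b$.

By (13), all $Y,Y'\succ0$ satisfy

$$\psi(Y+Y')+\psi(Y:Y')\le\psi(Y)+\psi(Y').\tag{14}$$

Let $Y'=CXC^*$, where $C$ is a product of the $T_i$, possibly empty. Congruence by $C$ commutes with $\Phi$, so it changes $\psi$ by a constant. Thus $Y'$ minimizes $\psi$ among the positive definite matrices below $Y'$. In particular, $\psi(Y:Y')\ge\psi(Y')$, and (14) gives $\psi(Y+Y')\le\psi(Y)$.

The matrix $\Phi^i(X)$ is obtained from $X$ by adding finitely many such $Y'$. Hence $\psi(\Phi^i(X))\le\psi(X)$, which means $u_{i+1}\le(1+1/q)u_i+u_1$. It follows that $u_q\le(e-1)qu_1\le2qb$. ∎

### C. Clipping the Spectrum

For $\Lambda\ge1$, put $\lambda=e^\Lambda$ and $\phi(s)=(1+\lambda s)/(\lambda+s)$. For $s>0$, the function $\phi$ is increasing, $\phi(s)/s$ is decreasing, $|\ln\phi(s)|\le\Lambda$, and $\phi(s)$ lies between $1$ and $s$. Also,

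$$s/2\le\phi(s)\le2s\qquad\text{for }s\in[1/\lambda,\lambda].\tag{15}$$

**Lemma 4.** There is a constant $\Lambda_0$ such that, for every $\Lambda\ge\Lambda_0$ and every $S\succ0$ satisfying (10):

(a) $R=\phi(S)$ satisfies $\operatorname{ld}\Phi(R)-\operatorname{ld}R\le(\beta+3N\Lambda\varepsilon)\nu$.

(b) If $\varepsilon\le\ln\Lambda/(12\Lambda)$, then at most $\nu/3$ eigenvalues of $S$ lie in $[e^{-\Lambda/2},e^{\Lambda/2}]$.

*Proof:* For $Y,Z\succ0$, define

$$\phi(Y,Z)=\lambda^{-1}Z+(1-\lambda^{-2})\big(Y:(\lambda Z)\big).$$

This is increasing in both arguments, commutes with invertible congruences, and satisfies $\phi(Y,I)=\phi(Y)$. Therefore

$$\operatorname{ld}\phi(Y,Z)=\operatorname{ld}Z+\sum_i\ln\phi(y_i),\tag{16}$$

where $y_i$ are the eigenvalues of $Z^{-1}Y$. We use three consequences.

- Increasing $Z$ raises (16) by at most the increase in $\operatorname{ld}Z$, since the $y_i$ decrease.
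- Increasing $Y$ raises (16) by at most the increase in $\operatorname{ld}Y$, since $\phi(s)/s$ decreases.
- Adding a positive semidefinite matrix of rank $\rho$ to $Y$ raises (16) by at most $2\Lambda\rho$, by interlacing.

Let $a\ge1$. Both $\phi(S)$ and $T_i\phi(aS)T_i^*=\phi(aT_iST_i^*,T_iT_i^*)$ lie below $\phi(S+aB_i+aL_i,\,I+T_iT_i^*)$. Also, $\operatorname{ld}(S+aB_i)-\operatorname{ld}S\le a\operatorname{tr}(S^{-1}B_i)$. The three consequences and (10) thus give

$$J\big(T_i\phi(aS)T_i^*\,\big|\,\phi(S)\big)\le\nu\ln2+\operatorname{ld}(I+T_iT_i^*)+(a+2\Lambda)\varepsilon\nu.\tag{17}$$

Taking $a=1$, summing over $i$, and using (11) proves (a).

For (b), apply (17) to $T_1$ with $a=\Lambda$, and use $J(A|B)\ge\operatorname{ld}A-\operatorname{ld}B$. By (11), the eigenvalues $s_i$ of $S$ satisfy

$$\sum_i\ln\frac{\phi(\Lambda s_i)}{\phi(s_i)}\le(\beta+3\Lambda\varepsilon)\nu\le\Big(\beta+\frac14\ln\Lambda\Big)\nu .$$

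Every term is nonnegative. Since $\Lambda\le e^{\Lambda/2}$, (15) shows that each eigenvalue in the stated interval contributes at least $\ln(\Lambda/4)$. Choose $\Lambda_0>4$ so that $\beta+\frac14\ln\Lambda\le\frac13\ln(\Lambda/4)$ for all $\Lambda\ge\Lambda_0$. ∎

### D. The Power Term

By (11), at least $3\nu/4$ eigenvalues of $Z_0$ are at least $e^{-4\beta}$. By (9), the same holds for $S$, and at most $\nu/4$ eigenvalues of $S$ exceed $8P$. Thus at least $\nu/2$ of them lie in $[e^{-4\beta},8P]$.

Lemma 4(b) with $\Lambda=\Lambda_0+8\beta+2\ln(8P)$ now forces

$$\varepsilon>\frac{\ln\Lambda}{12\Lambda}\ge c\,\frac{\ln\ln P}{\ln P}.\tag{18}$$

### E. The Diversity Term

Let $q=\max\{q_1,\lceil Nn^{1/N}\rceil\}$, where $q_1$ is a sufficiently large constant. Then $n\le n_q$. With probability at least $1/2$, both (11) and the coefficient bound of Lemma 1 for $w=z$ hold. Fix such a channel, and set

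$$\gamma=26(N+1)q\ln q,\qquad\Lambda=24\gamma\ge\Lambda_0 .$$

Suppose, for a contradiction, that some design has

$$\varepsilon\le\frac{10^{-4}}{(N+1)q}.\tag{19}$$

Then $\varepsilon\le\ln\Lambda/(12\Lambda)$ and $15Nq\varepsilon\le1/12$.

*1) Rescaling:* Choose a block-diagonal $Z\succ0$ for which $d(Z,S)$ is within $\nu$ of its infimum over such matrices. Replace $S$ by $Z^{-1/2}SZ^{-1/2}$. Then (10) still holds, and

$$d(I,S)\le d(Z,S)+\nu\qquad\text{for every block-diagonal }Z\succ0.\tag{20}$$

Let $s_i$ be the eigenvalues of $S$. Put $R=\phi(S)$ and $H=\sum_i|\ln\phi(s_i)|$. By Lemma 4(b), (15), and the monotonicity of $\phi$, at least $2\nu/3$ terms of $H$ are at least $\Lambda/2-\ln2$. Hence

$$H\ge(\Lambda/3-1)\nu.\tag{21}$$

Since $\phi(s_i)$ lies between $1$ and $s_i$, (12) gives $d(I,S)\ge H+d(R,S)-2\nu$. Combining this with (20) and the triangle inequality, we obtain

$$H\le d(Z,R)+3\nu\qquad\text{for every block-diagonal }Z\succ0.\tag{22}$$

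*2) A Nearby Block-Diagonal Matrix:* Take $X$ and $b$ from Lemma 3. Let $\Pi_p$ be the projection onto block $p$, and put $Z=\sum_p\Pi_pX\Pi_p$. By Lemma 1, $\Pi_p=f_p(T_1,\dots,T_N)$. The Cauchy–Schwarz inequality gives

$$\Pi_pX\Pi_p\preceq n_qq^{24(N+1)q}\sum_{|\alpha|\le q}T^\alpha X(T^\alpha)^*\preceq n_qq^{24(N+1)q}\,\Phi^q(X).$$

Since $nn_q\le q^{2Nq}$ and $X\preceq\Phi^q(X)$, it follows that $X+Z\preceq e^\gamma\Phi^q(X)$. Lemma 3 then gives $J(Z|X)\le\gamma\nu+2qb$.

Fischer's inequality states that $\operatorname{ld}X\le\operatorname{ld}Z$, so $J(X|Z)\le J(Z|X)$. Moreover, $X\preceq R$, Lemma 3, and (12) give $d(X,R)\le qb+2\nu$. Therefore

$$d(Z,R)\le2\gamma\nu+5qb+2\nu.$$

*3) Conclusion:* Combining the last bound with (21), (22), and Lemma 4(a) yields

$$\frac\Lambda3-1\le2\gamma+5q\beta+15Nq\Lambda\varepsilon+5\le\frac\Lambda6+5q\beta+5.$$

This is false when $q_1$ is large, because $\Lambda/q=624(N+1)\ln q$. Hence (19) fails, and $\varepsilon\ge cn^{-1/N}$.

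This bound and (18) hold for every design and every $\tau$, on a channel event of probability at least $1/2$. Since $\Delta=\inf\varepsilon/6$, taking expectations completes the proof. ∎

## Appendix D: Proof of the Lower Bound in Theorem 3

We quantify the invariant-subspace obstruction that appears for three users in [3], [7]. Almost surely, all gains are nonzero and the block-scalar matrix

$$T=G_{3,1}G_{1,2}G_{2,3}\,(G_{3,2}G_{1,3}G_{2,1})^{-1}$$

has $n$ distinct values. Fix such a channel. Constants in this appendix may depend on it and on $\tau$.

Let $\varepsilon=\sum_ke_k$. We may assume $\varepsilon\le1/4$, so that

$$\sigma_D\big(U_kG_{k,m(k)}V_{m(k)}\big)\ge1/2.\tag{23}$$

The range $\mathcal V_l$ of $V_l$ and the kernel $\mathcal N_k$ of $U_k$ then both have dimension $D$.

On $D$-dimensional subspaces, use the metric $\operatorname{dist}(\mathcal X,\mathcal Y)=\|(I-\Pi_{\mathcal Y})\Pi_{\mathcal X}\|$, where $\Pi$ denotes orthogonal projection. An invertible map increases this distance by at most its condition number. Put

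$$\vartheta=\max_{k,\ l\ne m(k)}\operatorname{dist}(G_{k,l}\mathcal V_l,\mathcal N_k),$$

and write $\mathcal X\approx\mathcal Y$ when their distance is at most $C\vartheta$.

For $l\ne l'$, any device $k$ in a third cell gives $\mathcal V_{l'}\approx G_{k,l'}^{-1}G_{k,l}\mathcal V_l$. Passing through cells $1,2,3,1$ gives $T\mathcal V_1\approx\mathcal V_1$. By induction,

$$\|(I-\Pi_{\mathcal V_1})T^i\Pi_{\mathcal V_1}\|\le C\vartheta\qquad\text{for }0\le i<n.$$

Every block-scalar matrix is a polynomial in $T$ of degree less than $n$. Hence $B\mathcal V_1\approx\mathcal V_1$ for every fixed invertible block-scalar $B$. It follows that all $G_{k,l}\mathcal V_l$, including those of the direct links, and all $\mathcal N_k$ are within $C\vartheta$ of $\mathcal V_1$.

In particular, $G_{k,m(k)}\mathcal V_{m(k)}\approx\mathcal N_k$. With (23) and the power constraint, this gives $\vartheta\,\sigma_D(U_k)\ge c/\sqrt P$. Also, (23) and $\|U_l\|\le\sqrt\varepsilon$ give $\sigma_D(V_l)\ge c/\sqrt\varepsilon$. For a pair $(k,l)$ attaining $\vartheta$,

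$$\sqrt\varepsilon\ge\|U_kG_{k,l}V_l\|\ge\sigma_D(U_k)\,\vartheta\,\sigma_D(G_{k,l}V_l)\ge\frac{c}{\sqrt{P\varepsilon}}.$$

Thus $\varepsilon\ge cP^{-1/2}$. ∎

## References

[1] Z. Wang, Y. Zhou, Y. Shi, and W. Zhuang, "Interference management for over-the-air federated learning in multi-cell wireless networks," arXiv:2206.02398, 2022.

[2] X. Cao, G. Zhu, J. Xu, and K. Huang, "Cooperative interference management for over-the-air computation networks," *IEEE Trans. Wireless Commun.*, vol. 20, no. 4, 2021.

[3] V. R. Cadambe and S. A. Jafar, "Interference alignment and degrees of freedom of the K-user interference channel," *IEEE Trans. Inf. Theory*, vol. 54, no. 8, 2008.

[4] Q. Lan, H. S. Kang, and K. Huang, "Simultaneous signal-and-interference alignment for two-cell over-the-air computation," arXiv:2001.03309, 2020.

[5] L. Sempéré, Y. Bi, Y. Wu, P. Gu, and S. Boumerdassi, "Interference alignment for multi-cluster over-the-air computation," arXiv:2510.04745, 2025.

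[6] Y. Dong, H. Sun, and S. A. Jafar, "Degrees of freedom of over-the-air computation over a MIMO Gaussian network with two transmitters and two receivers," arXiv:2606.06770, 2026.

[7] G. Bresler and D. N. C. Tse, "3 user interference channel: Degrees of freedom as a function of channel diversity," in *Proc. Allerton Conf.*, 2009.

[8] C. T. Li and A. Özgür, "Channel diversity needed for vector space interference alignment," *IEEE Trans. Inf. Theory*, vol. 62, no. 4, 2016.

[9] I. Shomorony and A. S. Avestimehr, "Degrees of freedom of two-hop wireless networks: Everyone gets the entire cake," *IEEE Trans. Inf. Theory*, vol. 60, no. 5, 2014.

[10] G. Bresler, A. Parekh, and D. N. C. Tse, "The approximate capacity of the many-to-one and one-to-many Gaussian interference channels," *IEEE Trans. Inf. Theory*, vol. 56, no. 9, 2010.

[11] G. Petridis, "New proofs of Plünnecke-type estimates for product sets in groups," *Combinatorica*, vol. 32, 2012.

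[12] C. Lecouvey, "Plünnecke and Kneser type theorems for dimension estimates," *Combinatorica*, vol. 34, 2014.

[13] M. Madiman and I. Kontoyiannis, "Entropy bounds on abelian groups and the Ruzsa divergence," arXiv:1508.04089, 2015.

[14] W. N. Anderson and R. J. Duffin, "Series and parallel addition of matrices," *J. Math. Anal. Appl.*, vol. 26, 1969.

[15] J. Forster, "A linear lower bound on the unbounded error probabilistic communication complexity," *J. Comput. Syst. Sci.*, vol. 65, no. 4, 2002.
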